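# Feature Contributions in Boosting Trees from a Geometric Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q-SHAP algorithm of Jiang, Zhang, and Zhang attributes the $R^2$ of a tree model to individual features in polynomial time. It rests on a theorem that expresses the Shapley value of a squared prediction as a sum over pairs of leaves. The central step replaces the Shapley weights on all features by weights on the features of two paths, and existing derivations calculate with the weights to do so. We prove the full theorem without this calculation. The new weights are left as unknowns and read off from a geometric sum, using only the fact that Shapley values add up to the total gain. The binomial identity behind the original proof follows as a corollary.

## 1 Introduction

A fitted tree ensemble may involve thousands of splits, and inspecting them says little about which inputs account for its accuracy. Shapley values (Shapley, 1953) address this question by dividing a total gain among the features. Their definition runs over all feature subsets, so exact calculation has to exploit the structure of the model.

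For individual predictions, TreeSHAP (Lundberg et al., 2020) does so by working along root-to-leaf paths. Yu et al. (2022) wrote the contribution of one leaf as a dot product of two polynomials, one of which has reciprocal binomial coefficients. Jiang et al. (2025) extended this expression to pairs of leaves. Their Theorem 1 gives Shapley values of squared predictions, and hence feature-specific $R^2$. It also underlies their later software (Jiang et al., 2026).

The work in such formulas lies in discarding the features that are absent from the paths. In game theory this is the null player out property (Derks and Haller, 1999). Jiang et al. (2025) justify it by a binomial summation, which they derive from Gould's identity and the hockey-stick identity. Shorter arguments are available from related problems. Laberge and Pequignot (2022) delete unused features one at a time through a recurrence for the weights. Li et al. (2026), Wettenstein et al. (2026), and Mohammadi et al. (2026) represent the weights by Beta integrals, following Owen (1972). One can also use Shapley's description of the value through random orders.

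In this paper, we obtain the reduced weights without manipulating the original ones. The reduced weights do not depend on the factors that the features contribute to a leaf pair, so we may set all these factors equal to one number $u$. The $q$ features on the two paths then share the gain $u^q-1$ equally, and the identity $(u^q-1)/(u-1)=1+u+\cdots+u^{q-1}$ gives all the weights at once.

Fixing unknown constants by equal sharing is an old idea. Shapley (1953) applied it to unanimity games, and Weber (1988) used efficiency to single out the Shapley weights among symmetric weightings of marginal contributions. Our contribution is the use of a one-parameter product game to produce the polynomial in the Q-SHAP theorem directly.

Section 2 recalls the Shapley values of interest. Section 3 states and proves the theorem for a single tree, and Section 4 treats boosting. Section 5 compares the proof with earlier arguments, and Section 6 concludes.

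## 2 Shapley Values of Squared Predictions

### 2.1 Game specification

Let $\mathcal P=\{1,\ldots,p\}$ index the features. A game is a real function $v$ on the subsets of $\mathcal P$. The Shapley value of feature $j$ is

$$
\phi_j(v)=\sum_{F\subseteq\mathcal P\setminus\{j\}}\lambda_{|F|}\,\bigl(v(F\cup\{j\})-v(F)\bigr),
\qquad
\lambda_s=\frac1p\binom{p-1}{s}^{-1}. \tag{1}
$$

It is linear in $v$, and it vanishes when adding $j$ never changes $v$. The only other property we need is efficiency.

**Proposition 1.** *For every game $v$, $\ \sum_{j\in\mathcal P}\phi_j(v)=v(\mathcal P)-v(\emptyset)$.*

This is one of the axioms that define the Shapley value. For completeness, Appendix A gives the standard verification from (1).

### 2.2 From $R^2$ to squared predictions

Given data $(\mathbf x_{i\cdot},y_i)$, $i=1,\ldots,n$, let $\hat m_F(\mathbf x_{i\cdot})$ be the prediction that uses the features in $F$, and let $Q_F=\sum_i(y_i-\hat m_F(\mathbf x_{i\cdot}))^2$. Write $\phi_{\hat m,j}(\mathbf x)$ and $\phi_{\hat m^2,j}(\mathbf x)$ for the Shapley values of the games $F\mapsto\hat m_F(\mathbf x)$ and $F\mapsto(\hat m_F(\mathbf x))^2$.

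The feature-specific $R^2$ is the Shapley value of $F\mapsto 1-Q_F/Q_\emptyset$. By linearity it equals

$$
\phi_{R^2,j}=\frac1{Q_\emptyset}\sum_{i=1}^n\Bigl(2y_i\,\phi_{\hat m,j}(\mathbf x_{i\cdot})-\phi_{\hat m^2,j}(\mathbf x_{i\cdot})\Bigr). \tag{2}
$$

TreeSHAP supplies the first term. The second is the subject of the theorem.

## 3 The Q-SHAP Formula for Single Trees

### 3.1 Notations

Fix a tree with leaves $l=1,\ldots,L$ and maximum depth $D$. We assume that it has at least one split, since otherwise all Shapley values are zero. Leaf $l$ has predicted value $\hat m^l$ and contains $n^l>0$ training samples. The features tested on its path form the set $F^l$.

We also fix a data point $\mathbf x$ and omit it from the notation. The dot product $A(z)\cdot B(z)$ of two polynomials is the inner product of their coefficient vectors, with missing coefficients read as zero.

### 3.2 Reducing the calculation to pairs of leaves

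As in TreeSHAP and Q-SHAP, the prediction $\hat m_F$ follows $\mathbf x$ at splits on features in $F$. At all other splits it averages the branches in proportion to their training samples.

For an edge $e$, let $\pi_e$ be the proportion of the parent's samples that take $e$. Let $I_e$ be $1$ if $\mathbf x$ satisfies the condition on $e$, and $0$ otherwise. The contribution $\hat m_F^l$ of leaf $l$ is $\hat m^l$ times one factor for each edge on its path. This factor is $I_e$ if the feature tested by $e$ is in $F$, and $\pi_e$ if it is not. The proportions along the path multiply to $n^l/n$, so

$$
\hat m_F=\sum_l\hat m_F^l,
\qquad
\hat m_F^l=\hat m_\emptyset^l\prod_{k\in F}w_k^l, \tag{3}
$$

where

$$
\hat m_\emptyset^l=\hat m^l\,\frac{n^l}{n},
\qquad
w_k^l=\prod_{\substack{e\text{ on the path to }l\\ e\text{ tests feature }k}}\frac{I_e}{\pi_e}.
$$

These are the weights of Jiang et al. (2025). A feature may be tested repeatedly, a weight may be zero, and $w_k^l=1$ for $k\notin F^l$.

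For two leaves $l_1$ and $l_2$, possibly equal, define

$$
T_j^{l_1l_2}=\phi_j\bigl(F\mapsto\hat m_F^{l_1}\hat m_F^{l_2}\bigr). \tag{4}
$$

Let $U=F^{l_1}\cup F^{l_2}$ and $q=|U|$; Jiang et al. write $n_{12}$ for $q$. Finally, let

$$
P^{l_1l_2}(z)=\prod_{k\in U\setminus\{j\}}\bigl(z+w_k^{l_1}w_k^{l_2}\bigr),
\qquad
C_q(z)=\sum_{t=0}^{q-1}\binom{q-1}{t}^{-1}z^t .
$$

**Theorem 1** (Jiang et al., 2025). *For every feature $j\in\mathcal P$,*

$$
\phi_{\hat m^2,j}=\sum_lT_j^{ll}+2\sum_{l_1<l_2}T_j^{l_1l_2}, \tag{5}
$$

*and for every pair of leaves,*

$$
T_j^{l_1l_2}=\frac1q\bigl(w_j^{l_1}w_j^{l_2}-1\bigr)\,\hat m_\emptyset^{l_1}\hat m_\emptyset^{l_2}\,\bigl[C_q(z)\cdot P^{l_1l_2}(z)\bigr]. \tag{6}
$$

The original statement writes the second sum in (5) over $l_1\ne l_2$. Each unordered pair is counted once there, as its Algorithm 1 makes explicit.

**Proof.** Squaring the sum in (3) and applying the linear map $\phi_j$ gives (5).

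By (3), $T_j^{l_1l_2}=\hat m_\emptyset^{l_1}\hat m_\emptyset^{l_2}\,\phi_j(v)$, where $v(F)=\prod_{k\in F\cap U}a_k$ and $a_k=w_k^{l_1}w_k^{l_2}$. Both sides of (6) vanish if $j\notin U$. We compute $\phi_j(v)$ for $j\in U$, allowing the $a_k$ to be arbitrary real numbers.

Group the terms of (1) by $S=F\cap U$. Every term in a group has the increment $(a_j-1)\prod_{k\in S}a_k$. The total weight of the group, $\sum_{G\subseteq\mathcal P\setminus U}\lambda_{|S|+|G|}$, depends only on $|S|$. Call it $h_{q-1-|S|}$, and put $H(z)=\sum_{t=0}^{q-1}h_tz^t$. Since $\prod_{k\in S}a_k$ multiplies $z^{q-1-|S|}$ in the expansion of the product below,

$$
\phi_j(v)=(a_j-1)\Bigl[H(z)\cdot\prod_{k\in U\setminus\{j\}}(z+a_k)\Bigr], \tag{7}
$$

with the same $H$ for every $j\in U$ and every choice of the $a_k$.

To find $H$, set all $a_k$ equal to $u\neq1$. By (7), the $q$ features in $U$ have equal Shapley values. The other features have value zero, and by Proposition 1 the total is $u^q-1$. Dividing by $u-1$ gives

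$$
q\sum_{t=0}^{q-1}h_t\binom{q-1}{t}u^{q-1-t}=\frac{u^q-1}{u-1}=1+u+\cdots+u^{q-1}.
$$

This holds for all $u\ne1$, so every coefficient $q\,h_t\binom{q-1}{t}$ equals $1$. Hence $H=C_q/q$, and (7) gives (6). $\blacksquare$

The argument applies to any nonempty $U\subseteq\mathcal P$. Writing out the group weight $h_{q-1-s}$ therefore yields

$$
\sum_{g=0}^{p-q}\frac{\binom{p-q}{g}}{p\binom{p-1}{s+g}}=\frac1{q\binom{q-1}{s}},
\qquad 0\le s<q\le p. \tag{8}
$$

This is Proposition 1 of Jiang et al. (2025), the main input to their proof. Taking instead $U=F^l$ and $a_k=w_k^l$ gives the one-leaf formula of Yu et al. (2022), so the same argument covers both terms of (2).

### 3.3 The algorithm

The known $O(L^2D^2)$ bound follows from Theorem 1 by polynomial division, as used by Yu et al. (2022). For each pair of leaves we have $q\le2D$, and we proceed in two steps.

1. Expand $\prod_{k\in U}(z+w_k^{l_1}w_k^{l_2})$, which takes $O(D^2)$ operations.
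2. For each $j\in U$, divide by the monic factor $z+w_j^{l_1}w_j^{l_2}$ to obtain $P^{l_1l_2}(z)$, and evaluate (6). This takes $O(D)$ operations per feature.

Summing over the $O(L^2)$ pairs gives all nonzero values $\phi_{\hat m^2,j}$ in $O(L^2D^2)$ arithmetic operations, whatever the value of $p$. This count concerns exact arithmetic. For stability in floating point, Jiang et al. (2025) evaluate the same dot products at roots of unity.

## 4 The Q-SHAP Formula for Tree Ensembles from Boosting

Suppose that stage $b$ of boosting fits a tree $\hat m^{(b)}$ to residuals $r_i^{(b-1)}$, with learning rate $\alpha$. Jiang et al. (2025) hold these residuals fixed and attribute the loss reduction

$$
F\mapsto\sum_{i=1}^n\Bigl[\bigl(r_i^{(b-1)}\bigr)^2-\bigl(r_i^{(b-1)}-\alpha\,\hat m_F^{(b)}(\mathbf x_{i\cdot})\bigr)^2\Bigr].
$$

By linearity, the Shapley value of this game is

$$
\sum_{i=1}^n\Bigl[2\alpha\,r_i^{(b-1)}\,\phi_{\hat m^{(b)},j}(\mathbf x_{i\cdot})-\alpha^2\,\phi_{(\hat m^{(b)})^2,j}(\mathbf x_{i\cdot})\Bigr].
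$$

Section 3 evaluates both terms, and summing over the stages recovers their decomposition for the ensemble.

## 5 Comparison with Earlier Proofs

Every route to Theorem 1 uses the expansion (3) and collects products into polynomial coefficients. The routes differ in how they pass from $p$ features to $q$. In the table, the middle three rows describe how arguments developed for other Shapley calculations would apply to this theorem.

| Route | How the weights are reduced | What must be supplied |
|---|---|---|
| Summation (Jiang et al., 2025) | Evaluate the sum in (8) | A factorial rearrangement, Gould's identity, and the hockey-stick identity |
| Deletion (Laberge and Pequignot, 2022) | Remove unused features one at a time | A recurrence between the weights for $p$ and $p-1$ features, and an induction |
| Integration (Owen, 1972; Mohammadi et al., 2026) | Pass to an integral, drop the factors equal to one, and expand again | Euler's Beta integral, for $p$ and for $q$ features |
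| Random orders (after Shapley, 1953) | Restrict an order of $\mathcal P$ to $U$ | The number of orders with a given predecessor set, and uniformity of the restricted order |
| This paper | Set all factors equal | Efficiency and a geometric sum |

The first four routes each need an additional identity or representation for the weights $\lambda_s$. The proof in Section 3 never uses their values. It uses only that they depend on the size of a subset and that the resulting attributions are efficient. Efficiency is already needed to interpret (2) as a decomposition of $R^2$, so the proof requires no new fact about Shapley values.

Leaving $H$ undetermined saves one further step. Products over $s$ features multiply $z^{q-1-s}$ in $P^{l_1l_2}(z)$, so a proof that first computes the weight for size $s$ must then reverse the coefficients of $C_q$. Here they come out in the required order.

Compared with the original proof, ours is both shorter and more elementary. The deletion, integration, and random-order arguments also take only a few lines. Our advantage over them lies in the auxiliary facts removed, and we do not claim a smaller line count.

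## 6 Conclusion

The leaf-pair formula of Q-SHAP follows from two observations. Grouping feature subsets shows that each pair contributes a dot product with a polynomial that does not depend on the factors $w_k^l$. Efficiency, applied when all factors coincide, identifies that polynomial. This also explains the reciprocal binomial coefficients in $C_q$: they are exactly the coefficients for which $C_q(z)\cdot(z+u)^{q-1}=1+u+\cdots+u^{q-1}$.

## Appendix A Proofs

**Proof of Proposition 1.** Let $\bar v_s$ be the mean of $v$ over the subsets of size $s$. There are $p\binom{p-1}{s}=1/\lambda_s$ pairs $(j,F)$ with $|F|=s$ and $j\notin F$, so their contribution to $\sum_j\phi_j(v)$ is the average of $v(F\cup\{j\})-v(F)$ over these pairs. All sets of size $s$ occur equally often as $F$, and all sets of size $s+1$ occur equally often as $F\cup\{j\}$. The average is therefore $\bar v_{s+1}-\bar v_s$. Summing over $s=0,\ldots,p-1$ leaves $v(\mathcal P)-v(\emptyset)$. $\blacksquare$
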